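# Partition Functions Can Be NP-Hard to Approximate When the Decomposition Bound on the Mode Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exponential family on a set $Y\subseteq\{0,1\}^I$ whose mean polytope equals the outer bound from a decomposition to subproblems of bounded size. Its mode is found by linear programming for all parameters. We study what this gives at non-zero temperature.

We show that $\log|Y|$ is NP-hard to approximate within any given constant factor, with the subproblem size depending on the factor. In particular, approximately counting the vertices of a 0/1 polytope given by inequalities is NP-hard. Without complexity assumptions, we give such families in which every convex variational formula with constraints of bounded arity and error at most $|I|^{1-\varepsilon}$, $0<\varepsilon\le 1/2$, has size $\exp\Omega(|I|^{\varepsilon/2})$. Conversely, for every fixed subproblem size, we give a polynomial-time upper bound on the log-partition function that is correct up to an additive constant and a factor $O(\log^2|I|)$ in the temperature.

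## 1. Introduction

Werner [25] extended the decomposition approach of Wainwright, Jaakkola and Willsky [23, 24] from Markov random fields (MRFs) to general discrete exponential families, and followed it to the zero temperature limit. In that limit, the bound can be tightened by adding subproblems. He left open whether this strategy meets an inherent obstacle at non-zero temperature, and whether inference beyond MRFs can profit from the general theory.

We examine the most favourable case, in which small subproblems already make the zero temperature bound exact for all parameters. Does this help to approximate the partition function? The answer turns out to involve a phenomenon that cannot occur with the standard features of an MRF.

### 1.1. Exact decompositions

Let $Y\subseteq\{0,1\}^I$ be non-empty, and let $p(y\,|\,\theta)=\exp[\theta y-F(\theta)]$ for $y\in Y$. The log-partition function and its zero temperature limit are

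$$F(\theta)=\log\sum_{y\in Y}e^{\theta y}=\max_{\mu\in\operatorname{conv}Y}[\theta\mu+H(\mu)],\qquad \bar F(\theta)=\max_{\mu\in\operatorname{conv}Y}\theta\mu, \tag{1}$$

where $H(\mu)$ is the largest entropy of a distribution on $Y$ with mean $\mu$. Since the features are 0-1, $Y$ is the vertex set of the mean polytope $\operatorname{conv}Y$. Thus $\bar F$ determines $F$, and nothing is hidden in multiplicities or interior points.

A *decomposition* is a collection $\Delta$ of subsets covering $I$. Its *width* is $\max_{\delta\in\Delta}|\delta|$. It defines the outer bound

$$M_\Delta=\{\mu\in\mathbb R^I\mid \mu_\delta\in\operatorname{conv}Y_\delta\ \ \forall\delta\in\Delta\},$$

where the subscript denotes projection. The resulting upper bound on $\bar F(\theta)$ is $\max_{\mu\in M_\Delta}\theta\mu$. (In [25], linear equations valid on $Y$ are also imposed. Our constructions do not need them.)

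We call $\Delta$ *exact* if $M_\Delta=\operatorname{conv}Y$. An exact decomposition of bounded width describes the mean polytope by $O(|\Delta|)$ inequalities with bounded integer coefficients. In algorithmic statements, the family is given by the lists $Y_\delta$.

### 1.2. Earlier work

Several classical 0/1 polytopes admit efficient approximate vertex counting, including bipartite matching polytopes [16] and matroid base polytopes [2]. Guo and Jerrum [13] studied vertex counting for polytopes given by inequalities. They proved NP-hardness of approximation for half-integral polytopes. For 0/1 polytopes, their hardness is relative to #BIS, the problem of counting independent sets in bipartite graphs [8]. Approximating #BIS is not known to be NP-hard, and it can now be done in subexponential time [18]. To our knowledge, NP-hardness for 0/1 polytopes was open.

Estimates of $F$ from randomly perturbed modes are given in [5, 15]. Guarantees for variational bounds on classes of MRFs appear in [7, 22]. Lower bounds on the size of extended formulations [26, 11, 6, 9] concern the polytope in (1). In our examples the polytope is simple and the whole difficulty lies in the entropy.

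### 1.3. Contributions

- **A construction of exact decompositions** (§3). We give an interaction that is attractive at zero temperature for all parameters, but repulsive when its states are counted.
- **NP-hardness** (§4.1). For exact decompositions of width 129, approximating $|Y|$ within a factor $e^{c|I|}$ is NP-hard for some $c>0$. For every constant $T$, there is a width at which approximating $\log|Y|$ within a factor $T$ is NP-hard.
- **An unconditional lower bound** (§4.2). A mean polytope with $O(|I|)$ facets can require variational formulas of size $\exp\Omega(|I|^{\varepsilon/2})$ for error $|I|^{1-\varepsilon}$. This covers arbitrary convex constraints of bounded arity.
- **A guarantee** (§5). If the mean polytope is given by $m$ inequalities with integer slacks at most $q$, a greedily computed entropy bound is correct within a factor $O(q\log^2m)$, plus 1. Polynomially many calls to a black-box mode solver cannot give a polylogarithmic factor for general $Y$.

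In §6 we show why the construction needs general exponential families.

## 2. Notation

As in [25], $\theta$ is a row vector, $y$ and $\mu$ are column vectors, and $[\![\alpha]\!]$ is the truth value of $\alpha$. The sum of two sets is their Minkowski sum. Logarithms are natural.

## 3. Constructing exact decompositions

### 3.1. Attractive links

Let $V$ be a finite set of binary features, called *spins*. A *link* from spin $u$ to spin $v\ne u$ has its own set $J$ of *private* features and four sets $Q_{ab}\subseteq\{0,1\}^J$, with $Q_{00}$ and $Q_{11}$ non-empty. It imposes the constraint $y_J\in Q_{y_uy_v}$. The link is *attractive* if

$$Q_{10}+Q_{01}\subseteq\operatorname{conv}Q_{00}+\operatorname{conv}Q_{11}. \tag{2}$$

For example, the implication $y_u\le y_v$ is an attractive link with $J=\emptyset$ and $Q_{10}=\emptyset$.

Given a collection of links, let $I$ consist of the spins and all private features, and let $Y$ be the set of 0-1 vectors satisfying all the constraints. Let $\Delta$ contain the set $\{u,v\}\cup J$ for each link, and all single spins.

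**Theorem 1.** *If all links are attractive, then $\Delta$ is exact.*

*Proof.* We use threshold rounding, as for the Lovász extension [19]. Let $\mu\in M_\Delta$. For each link, write

$$(\mu_u,\mu_v,\mu_J)=\sum_{a,b}\lambda_{ab}\,(a,b,\omega_{ab}),$$

where $\lambda$ is a probability distribution and $\omega_{ab}\in\operatorname{conv}Q_{ab}$ whenever $\lambda_{ab}>0$. If $\lambda_{10}$ and $\lambda_{01}$ are both positive, (2) gives $\omega_{10}+\omega_{01}\in\operatorname{conv}Q_{00}+\operatorname{conv}Q_{11}$. We can then move equal mass from the states $10,01$ to the states $00,11$ without changing the sum. So assume $\min\{\lambda_{10},\lambda_{01}\}=0$.

This condition and the means $\mu_u,\mu_v$ determine $\lambda$. It is the law of $([\![\mu_u>\xi]\!],[\![\mu_v>\xi]\!])$ for $\xi$ uniform on $[0,1)$.

Draw one such $\xi$ and set $y_v=[\![\mu_v>\xi]\!]$ for all spins. For each link, draw $y_J\in Q_{y_uy_v}$ with conditional mean $\omega_{y_uy_v}$. Then $y\in Y$ almost surely and $\mathbb Ey=\mu$. ∎

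The proof uses only the convex hulls of the link constraints, so these already describe $\operatorname{conv}Y$. For bounded width, the lists $Y_\delta$ can therefore be computed by linear programming. Moreover, maximizing out the private features leaves supermodular pairwise terms by (2). Hence the mode is found by one minimum cut for every $\theta$.

### 3.2. The subspace link

In view of the four functions theorem [1], one might expect (2) to imply $|Q_{10}||Q_{01}|\le|Q_{00}||Q_{11}|$. This fails by an arbitrarily large power.

Let $J=\mathbb F_2^r\setminus\{0\}$. For $t\in\mathbb F_2^r$ and a linear subspace $U\subseteq\mathbb F_2^r$, define $h^t,w^U\in\{0,1\}^J$ by

$$h^t_j=[\![\,j\cdot t=1\,]\!],\qquad w^U_j=[\![\,j\notin U^\perp\,]\!].$$

The *subspace link of order $r$* has

$$Q_{00}=Q_{11}=\{h^t\mid t\in\mathbb F_2^r\},\qquad Q_{10}=\{w^U\mid U\text{ a subspace}\},\qquad Q_{01}=\{0\}.$$

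Its subproblem has $2^r+1$ features. Let $N_r$ be the number of subspaces of $\mathbb F_2^r$.

**Lemma 1.** *The subspace link is attractive, and*

$$|Q_{00}|=|Q_{11}|=2^r,\qquad |Q_{01}|=1,\qquad |Q_{10}|=N_r\ge2^{\lfloor r^2/4\rfloor}.$$

*Moreover, $\gamma=\log(N_7/4^7)$ is positive.*

*Proof.* A linear form on $U$ either vanishes or equals 1 on exactly half of $U$. Therefore, over the reals,

$$w^U=\frac{2}{|U|}\sum_{t\in U}h^t,$$

which proves (2). The vector $h^t$ determines $t$, and $w^U$ determines $U^\perp$ and hence $U$. The graphs of the linear maps $\mathbb F_2^{\lfloor r/2\rfloor}\to\mathbb F_2^{\lceil r/2\rceil}$ give $2^{\lfloor r^2/4\rfloor}$ subspaces.

Finally, $\mathbb F_2^7$ has $127\cdot63\cdot31/21=11811$ subspaces of dimension 3 and as many of dimension 4, while $4^7=16384$. ∎

## 4. Lower bounds at non-zero temperature

### 4.1. NP-hardness

It suffices to consider $\theta=0$, where $F(0)=\log|Y|$.

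**Theorem 2.** *There is $c>0$ such that it is NP-hard to approximate $\log|Y|$ within additive error $c|I|$ for families with an exact decomposition of width 129.*

*Proof.* For some $\varepsilon>0$, it is NP-hard to estimate the maximum cut of a graph $(V,E)$ within $\varepsilon|E|$ [14]. We may assume $|V|\le2|E|$. Take the vertices as spins. On each edge, place $D$ subspace links of order 7 in each direction. The decomposition is exact by Theorem 1, and $|I|\le256D|E|$.

The private features of a cut edge have $N_7^D$ admissible values, and those of an uncut edge have $4^{7D}$. Hence

$$|Y|=4^{7D|E|}\sum_{x\in\{0,1\}^V}e^{D\gamma\,\mathrm{cut}(x)}.$$

The logarithm of the sum is within $|V|$ of $D\gamma\max_x\mathrm{cut}(x)$. An estimate of $\log|Y|$ within $c|I|$ thus gives the maximum cut within $(256c+2/D)|E|/\gamma$. This is at most $\varepsilon|E|$ for suitable constants $D$ and $c$. ∎

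**Theorem 3.** *For every $T\ge1$ there are $k$ and $c>0$ such that, for families with an exact decomposition of width at most $k$, it is NP-hard to compute a number $U$ with*

$$\log|Y|\le U\le T\log|Y|+c|I|.$$

*Proof.* Consider a 3-CNF formula with $\ell$ clauses, each on three distinct variables, and at most $3\ell$ variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $0.9\ell$ clauses [14].

Fix $t$ with $4T\cdot0.9^t\le1$. Then fix $r$ with

$$7^t(r+1)+3\le0.9^t\lfloor r^2/4\rfloor. \tag{3}$$

There are $M=\ell^t$ ordered $t$-tuples of clauses. A *term* is such a tuple together with an assignment to its variables that satisfies all its clauses. There are at most $7^tM$ terms. If an assignment $x$ satisfies $\mathrm{sat}(x)$ clauses, it agrees with exactly $\mathrm{sat}(x)^t$ terms.

Take the variables $x_i$ as spins. For each term, add two spins $u,v$, a subspace link of order $r$ from $u$ to $v$, and the implications

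$$y_u\le x_i\ \text{ if the term sets }x_i=1,\qquad x_i\le y_v\ \text{ if the term sets }x_i=0.$$

By Theorem 1, this gives an exact decomposition of width $k=2^r+1$. Also $|I|=O(M)$, with the constant depending only on $T$.

Fix $x$ and count the admissible values of the features added for one term.

- If $x$ agrees with the term, all four values of $(y_u,y_v)$ are allowed. The count is $K=N_r+2^{r+1}+1$.
- Otherwise, $y_u=1$ or $y_v=0$ is forbidden, while $(0,1)$ is allowed. The count lies between 1 and $2^{r+1}$.

Writing $s=\max_x\mathrm{sat}(x)$ and summing over at most $2^{3M}$ assignments, we get

$$s^t\log K\le\log|Y|\le s^t\log K+[7^t(r+1)+3]M\log2.$$

By (3) and Lemma 1, the last summand is at most $0.9^tM\log K$.

For a satisfiable formula, $U\ge M\log K$. If $s\le0.9\ell$, then

$$U\le2T\cdot0.9^tM\log K+c|I|\le\tfrac12M\log K+c|I|.$$

This is below $M\log K$ for a small constant $c$. ∎

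**Corollary 1.** *Given a system of linear inequalities in $n$ variables that defines a polytope with 0/1 vertices, it is NP-hard to approximate the number of vertices within a factor $e^{cn}$, for some $c>0$. It is also NP-hard to approximate its logarithm within any constant factor.*

Integrality of the vertices is a promise here. By Theorem 1, every instance produced by the reductions satisfies it.

### 4.2. Variational formulas

A *variational formula* of size $L$ and arity $a$ is a function

$$U(\theta)=\sup\{\,\theta\mu(\zeta)+h(\zeta)\mid \zeta\in\mathcal A,\ \ \zeta_{C_j}\in K_j\ \ (j=1,\dots,L)\,\}. \tag{4}$$

Here $\mathcal A$ is an affine subspace of any finite-dimensional coordinate space, $\mu$ and $h$ are affine maps, $|C_j|\le a$, and each $K_j$ is an arbitrary convex set. The data may depend on $Y$ in any way, but not on $\theta$.

An entropy term $-p\log p$ needs one constraint of arity 2, and a conditional entropy term $-p\log(p/p')$ needs one of arity 3. Thus (4) includes the dual bounds of [25], with size $O(\sum_\delta|Y_\delta|)$. It also includes bounds using conditional entropies, auxiliary variables, and linear or second-order cone constraints.

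**Theorem 4.** *Let $0<\varepsilon\le1/2$. There is a sequence of families with $|I|\to\infty$, each having an exact decomposition of width 129 with $O(|I|)$ subproblems, for which the following holds. For every fixed $a$, any variational formula of arity $a$ with*

$$|U(\theta)-F(\theta)|\le|I|^{1-\varepsilon}\qquad\forall\theta$$

*has size $\exp\Omega(|I|^{\varepsilon/2})$.*

*Proof.* In Appendix A. ∎

The theorem also limits cutting plane methods. Suppose a method selects constraints of bounded arity, depending on $\theta$, from a fixed pool whose constraints jointly give a valid upper bound. Its bound is no better than that of the whole pool. Unless the pool has size $\exp\Omega(|I|^{\varepsilon/2})$, the error therefore exceeds $|I|^{1-\varepsilon}$ for some $\theta$. At zero temperature, $O(|I|)$ constraints give no error at all.

## 5. An upper bound from the mean polytope

### 5.1. Entropy of a basis

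Suppose that

$$\operatorname{conv}Y=\{\mu\in\operatorname{aff}Y\mid s_f(\mu)\ge0,\ f=1,\dots,m\}, \tag{5}$$

where $m\ge1$ and each affine function $s_f$ takes values in $\{0,1,\dots,q\}$ on $Y$, with $q\ge1$. Let $\mathcal L$ be the direction space of $\operatorname{aff}Y$. Call $B\subseteq\{1,\dots,m\}$ a *basis* if the linear parts of $s_f$, $f\in B$, form a basis of the dual of $\mathcal L$. Bases exist because the polytope is bounded.

The largest entropy of a non-negative integer random variable with mean $a$ is $\eta(a)=(1+a)\log(1+a)-a\log a$. This function is used for counting lattice points in [4]. Define

$$\hat H(\mu)=\min_B\sum_{f\in B}\eta(s_f(\mu)),\qquad \hat F(\theta)=\max_{\mu\in\operatorname{conv}Y}[\theta\mu+\hat H(\mu)].$$

The function $\hat H$ is concave, and the greedy algorithm for matroids evaluates it. Given rational data, $\hat F(\theta)$ can therefore be computed to any prescribed additive accuracy in polynomial time by the ellipsoid method [12].

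**Theorem 5.** *Assume (5) and let $T=16q\log^2(24m)$. Then $H\le\hat H\le TH+1$ on $\operatorname{conv}Y$. Consequently,*

$$F(\theta)\le\hat F(\theta)\le TF(\theta/T)+1\qquad\forall\theta.$$

For an exact decomposition of fixed width, $q$ is bounded and $m$ is polynomial in $|I|$. Hence $T=O(\log^2|I|)$. By Theorem 3, no polynomial-time method achieves one constant $T$ for all widths unless P = NP.

The main step is the next lemma. Its use of John's ellipsoid and a Gaussian vector follows the vertex bounds of Figiel, Lindenstrauss and Milman [10] and Barvinok [3]. The lemma needs no symmetry or roundness and bounds the entropy at every point.

**Lemma 2.** *Let $\Lambda(\mu)=\min_B\sum_{f\in B}s_f(\mu)$. Then $\Lambda(\mu)\le16q\log(24m)\,H(\mu)$.*

*Proof.* We may assume $\mathcal L\neq\{0\}$. The function $\Lambda$ is continuous, and $H$ is upper semicontinuous by compactness. So we may take $\mu$ in the relative interior. Discard the $s_f$ that are constant on $Y$, since they belong to no basis. The remaining ones have $a_f=s_f(\mu)>0$.

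Consider the symmetric convex body

$$K=\{u\in\mathcal L\mid |s_f(\mu+u)-a_f|\le a_f\ \ \forall f\}.$$

By (5), $\mu+K\subseteq\operatorname{conv}Y$. Choose the inner product on $\mathcal L$ whose unit ball is the ellipsoid of largest volume in $K$. Define $b_f\in\mathcal L$ by $\langle b_f,u\rangle=s_f(\mu+u)/a_f-1$. Then $\|b_f\|\le1$. John's theorem [17] gives weights $\tau_f\ge0$, vanishing unless $\|b_f\|=1$, with

$$\sum_f\tau_fb_fb_f^\top=\mathrm{Id}. \tag{6}$$

By the Cauchy–Binet formula, the numbers $\det\sum_{f\in B}\tau_fb_fb_f^\top$ form a probability distribution on bases. It omits $f$ with probability $\det(\mathrm{Id}-\tau_fb_fb_f^\top)=1-\tau_f$. Averaging over it gives

$$\Lambda(\mu)\le\sum_f\tau_fa_f. \tag{7}$$

We now construct a distribution with large entropy. Let $g$ be a standard Gaussian vector in $\mathcal L$, let $\sigma^2=1/(2\log(24m))$, and let $G$ be the event $\sigma g\in K$. Its complement has probability at most $2me^{-1/(2\sigma^2)}=1/12$.

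Given $g$, draw $y\in Y$ with mean $\mu+\sigma g[\![G]\!]$, using a fixed triangulation of $\operatorname{conv}Y$. By symmetry, $\mathbb Ey=\mu$. Put $u=y-\mu$ and $C=\mathbb E\,uu^\top$. For any unit vector $e$, the Cauchy–Schwarz inequality gives $\mathbb E\langle g,e\rangle^2[\![\neg G]\!]\le\sqrt{3/12}=1/2$. Hence

$$\mathbb E\,gu^\top=\sigma\,\mathbb E\,gg^\top[\![G]\!]\succeq\tfrac\sigma2\mathrm{Id}. \tag{8}$$

In particular, $C$ is invertible.

Let $p$ be the law of $y$. For any map $\psi\colon Y\to\mathcal L$, Jensen's inequality gives

$$\mathbb E\big[\langle g,\psi(y)\rangle-\tfrac12\|\psi(y)\|^2+\log p(y)\big]\le\log\mathbb E\sum_{v\in Y}p(v)\,e^{\langle g,\psi(v)\rangle-\|\psi(v)\|^2/2}=0.$$

Take $\psi(y)=\frac\sigma2C^{-1}(y-\mu)$. By (8),

$$H(\mu)\ge-\mathbb E\log p(y)\ge\Big(\frac{\sigma^2}4-\frac{\sigma^2}8\Big)\operatorname{tr}C^{-1}=\frac{\sigma^2}8\operatorname{tr}C^{-1}.$$

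Finally, $0\le s_f(y)\le q$ implies $\langle b_f,Cb_f\rangle=\operatorname{Var}s_f(y)/a_f^2\le q/a_f$. By (6) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}C^{-1}=\sum_f\tau_f\langle b_f,C^{-1}b_f\rangle\ge\sum_f\frac{\tau_f}{\langle b_f,Cb_f\rangle}\ge\frac1q\sum_f\tau_fa_f.$$

Together with (7), this proves the lemma. ∎

*Proof of Theorem 5.* For any basis $B$, the integers $s_f(y)$, $f\in B$, determine $y$. Subadditivity of entropy gives $H\le\hat H$.

The tangent to $\eta$ at $1/m$ gives $\eta(a)\le a\log(1+m)+1/m$. Hence $\hat H\le\Lambda\log(1+m)+1$, which is at most $TH+1$ by Lemma 2. The bounds on $\hat F$ follow from (1). ∎

### 5.2. A note on mode solvers

Theorem 5 uses the inequalities themselves. The ability to find modes is not sufficient for such a guarantee.

**Theorem 6.** *Let $n=|I|$. Suppose a randomized algorithm accesses $Y$ only through polynomially many calls to an oracle that returns some maximizer of $\theta y$. Then it cannot approximate $\log|Y|$ within a factor $o(\sqrt n/\log^2n)$ with probability $2/3$ for every $Y$ and every such oracle.*

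*Proof.* Let $d=\log^2n$. Open halfspaces cut out at most $2^{n^2}$ subsets of the cube. By a union bound, some set $Y_0$ of at most $\lceil n^2e^d\rceil$ points meets all those of density at least $e^{-d}$.

Let $Z$ be a random subcube. Each coordinate is independently free with probability $\rho=n^{-1/2}$ and is otherwise fixed to a uniform bit. Then $\log|Y_0|=O(\log^2n)$, while $\log|Z|=\Omega(\sqrt n)$ with probability $1-o(1)$.

Fix $\theta$. The maximizer over $Z$, with ties broken towards 1, has independent coordinates with means $(1\pm\rho)/2$. Its density relative to the uniform distribution has second moment $(1+\rho^2)^n\le e$. The points that strictly beat $Y_0$ have density below $e^{-d}$. By the Cauchy–Schwarz inequality, $Z$ strictly beats $Y_0$ with probability at most $e^{(1-d)/2}$.

Let the oracle for $Y_0\cup Z$ answer like the oracle for $Y_0$ whenever that answer is valid. The queries made on $Y_0$ are independent of $Z$. So the two runs coincide with probability $1-o(1)$, and the claim follows. ∎

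## 6. Discrete Markov random fields

The standard indicator features of an MRF satisfy $Y=\{0,1\}^I\cap\operatorname{aff}Y$ [25, §7.1]. We show that this property rules out the reversal in Lemma 1. The proof exchanges coordinates between two samples, an idea also behind the windable functions of [20].

**Theorem 7.** *If $Y=\{0,1\}^I\cap\operatorname{aff}Y$, then for every $\theta$ the covariance matrix of $p(\cdot\,|\,\theta)$ is a non-negative combination of the matrices $(y-y')(y-y')^\top$, where $[y,y']$ ranges over the edges of $\operatorname{conv}Y$.*

*Proof.* For distinct $y,y'\in Y$, let $\Phi$ consist of the points of $Y$ that agree with $y$ wherever $y$ and $y'$ agree. It is the vertex set of a face. For $v\in\Phi$, the vector $\bar v=y+y'-v$ is 0-1 and lies in $\operatorname{aff}Y$, so $\bar v\in\Phi$. The ordered pairs generating $\Phi$ are exactly the pairs $(v,\bar v)$. Put

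$$D(\Phi)=\sum_{v\in\Phi}(v-\bar v)(v-\bar v)^\top.$$

The covariance equals $\frac12\sum_{y,y'}p(y)p(y')(y-y')(y-y')^\top$. Since $p(v)p(\bar v)$ is constant on $\Phi$, it is a non-negative combination of the matrices $D(\Phi)$.

If $|\Phi|=2$, the face is an edge. Otherwise, central symmetry gives $\sum_{v,v'\in\Phi}(v-v')(v-v')^\top=\frac12|\Phi|D(\Phi)$. Grouping the pairs by the sets they generate, we obtain

$$\big(\tfrac12|\Phi|-1\big)D(\Phi)=\sum_{\Phi'\subsetneq\Phi}D(\Phi').$$

Induction on $|\Phi|$ completes the proof. ∎

Consider the family formed by a single attractive link. By (2), no edge joins a vertex with spins $10$ to one with spins $01$. Under the hypothesis of Theorem 7, the two spins would therefore have non-negative covariance. For the subspace link of order 7, their covariance at $\theta=0$ is negative. Thus this family is not affinely equivalent to an MRF with standard features. Adding indicators of the link states makes it one, but changes the mean polytope.

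## 7. Conclusion

In general exponential families, a decomposition can solve the zero temperature problem for all parameters while the partition function remains NP-hard to approximate. In such families the entropy alone can force variational formulas of bounded arity to be superpolynomially large. Exactness at bounded width still gives the log-partition function up to a polylogarithmic change of temperature and an additive constant.

Our bounds do not match. For a large fixed width, the best achievable factor $T$ lies between a large constant and $O(\log^2|I|)$, assuming P ≠ NP. We do not know whether the dependence on $q$ can be avoided by some other polynomial-time bound. We also leave open whether approximate counting is NP-hard when $\operatorname{conv}Y=[0,1]^I\cap\operatorname{aff}Y$, that is, when the local polytope of [25] is exact. There Theorem 5 applies with $q=1$, and Theorem 7 shows that a hardness proof would need a different mechanism.

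## A. Proof of Theorem 4

We follow the slack matrix method of [26, 11, 6], using the following result.

**Lemma 3** (Razborov [21]). *There are $\alpha\in(0,1]$ and $\beta>0$ with the following property for all large $n=4l-1$. Let $P_i$, $i\in\{0,1\}$, be the uniform distribution on pairs of $l$-subsets of $\{1,\dots,n\}$ with exactly $i$ common elements. Then every product set $R$ satisfies $P_1(R)\ge\alpha P_0(R)-2^{-\beta n}$.*

**The family.** Take such an $n$ and let $D=\lceil Cn^{2/\varepsilon-2}\rceil$, where $C$ is a large constant. The spins are $x_1,\dots,x_n$ and $z_{ij}$ for $i<j$. For each $i<j$, impose $z_{ij}\le x_i$ and $z_{ij}\le x_j$, and place $D$ subspace links of order 7 from $x_i$ to $x_j$. Theorem 1 gives the required decomposition. We have $|I|\le64Dn^2$ and $n=\Theta(|I|^{\varepsilon/2})$.

Put $E=|I|^{1-\varepsilon}$ and $\kappa=D\gamma/2$. Since $E\le64D/C^\varepsilon$ and $n^2\le D/C$, we can choose $C$ so that

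$$n^2+2E+1\le\alpha\kappa/8. \tag{9}$$

By Lemma 1, an admissible spin vector $s=(x,z)$ has $e^{\lambda(x)}$ completions in $Y$, where

$$\lambda(x)=\lambda_0+\ell x-2\kappa\sum_{i<j}x_ix_j$$

for some constant $\lambda_0$ and row vector $\ell$. For $b\in\{0,1\}^n$, let $\theta^b$ vanish on the private features and satisfy

$$\theta^bs=-\ell x+\kappa\,b\cdot x+2\kappa\sum_{i<j}(1-b_ib_j)z_{ij}.$$

For given $x$, this is maximized by the spin vector $s^x$ with $z_{ij}=x_ix_j$, and

$$\theta^bs^x+\lambda(x)=\lambda_0+\kappa-\kappa(1-b\cdot x)^2. \tag{10}$$

There are at most $n^2$ spins, so $F(\theta^b)\le\lambda_0+\kappa+n^2$. If the formula (4) has error at most $E$, every feasible $\zeta$ therefore satisfies

$$\theta^b\mu(\zeta)+h(\zeta)\le\Gamma,\qquad\text{where }\Gamma=\lambda_0+\kappa+n^2+E. \tag{11}$$

**Feasible points.** Let $K$ be the convex set of pairs $(s,h')$ such that, for some feasible $\zeta$, $s$ is the spin part of $\mu(\zeta)$ and $h'\le h(\zeta)$. We claim that $(s^x,\lambda(x)-E)$ lies in the closure of $K$.

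Otherwise, this point violates an inequality $\theta s+th'\le c$ valid on $K$. Necessarily $t\ge0$. After adding a small multiple of the valid inequality $h'\le U(0)$ and rescaling, we may assume $t=1$. Then

$$U(\theta)\le c<\theta s^x+\lambda(x)-E\le F(\theta)-E,$$

a contradiction.

For each $x$, we can thus choose a feasible $\zeta^x$ and $h^x\le h(\zeta^x)$ such that $\theta^b\mu(\zeta^x)+h^x$ is within 1 of $\theta^bs^x+\lambda(x)-E$ for all $b$. Define

$$S(x,b)=[\Gamma-\theta^b\mu(\zeta^x)-h^x]/\kappa.$$

By (9) and (10),

$$|S(x,b)-(1-b\cdot x)^2|\le\alpha/8. \tag{12}$$

**Splitting the matrix.** Replace each $K_j$ by the polytope $\operatorname{conv}\{\zeta^x_{C_j}\mid x\in\{0,1\}^n\}\subseteq K_j$. The feasible set becomes a polyhedron that contains every $\zeta^x$ and satisfies (11).

By the affine Farkas lemma, the slack of (11) equals, on $\mathcal A$, a non-negative constant plus $\sum_jg_{j,b}(\zeta_{C_j})$. Here $g_{j,b}$ is affine and non-negative on the $j$-th polytope. Including the term $h(\zeta^x)-h^x$, we see that $S$ is a sum of $L'=L+2$ non-negative matrices, each of rank at most $a+1$. By (12), their entries are at most $n^2$.

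**Counting.** In each of these matrices, choose a maximal set of rows that are more than $\alpha/(8L')$ apart in the maximum norm. Comparing volumes in the row space shows that this set has at most

$$N=(1+16n^2L'/\alpha)^{a+1}$$

elements. Replace every row by a nearest chosen row, and let $S'$ be the sum of the resulting matrices. Then $|S'(x,b)-(1-b\cdot x)^2|\le\alpha/4$. Hence $\mathbb E_{P_1}S'\le\alpha/4$ and $\mathbb E_{P_0}S'\ge3/4$.

The matrix $S'$ is a sum of at most $L'N$ matrices of the form $[\![x\in X]\!]\,v(b)$ with $0\le v\le n^2$. Apply Lemma 3 to the sets $X\times\{b\mid v(b)>t\}$, integrate over $t\in[0,n^2]$, and sum. This gives

$$\alpha/4\ge3\alpha/4-L'Nn^2\,2^{-\beta n}.$$

It follows that $(17n^2L'/\alpha)^{a+2}\ge2^{\beta n}$, that is,

$$L+2\ge\frac{\alpha}{17n^2}\,2^{\beta n/(a+2)}.$$

Since $n=\Theta(|I|^{\varepsilon/2})$, the theorem follows. ∎

## References

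[1] R. Ahlswede, D. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[2] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

[3] A. Barvinok. A bound for the number of vertices of a polytope with applications. *Combinatorica* 33, 2013.

[4] A. Barvinok, J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* 45, 2010.

[5] A. Barvinok, A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.* 158, 2007.

[6] G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40, 2015.

[7] R. Cosson, D. Shah. Quantifying variational approximation for the log-partition function. arXiv:2102.10196, 2021.

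[8] M. Dyer, L. Goldberg, C. Greenhill, M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica* 38, 2004.

[9] H. Fawzi, P. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

[10] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.

[11] S. Fiorini, S. Massar, S. Pokutta, H. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] H. Guo, M. Jerrum. Counting vertices of integral polytopes defined by facets. *Discrete Comput. Geom.* 70, 2023.

[14] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[15] T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

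[16] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[17] F. John. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 1948.

[18] J. Liu, Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[19] L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.

[20] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

[21] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106, 1992.

[22] A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

[23] M. Wainwright, T. Jaakkola, A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory* 51, 2005.

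[24] M. Wainwright, T. Jaakkola, A. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Trans. Inf. Theory* 51, 2005.

[25] T. Werner. Revisiting the decomposition approach to inference in exponential families and graphical models. Research report, Czech Technical University, 2009.

[26] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.
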